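# Learning Automata Reach Subgame Perfect Equilibrium in Every Extensive Game with Complete Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent who is indifferent between two moves can keep changing the rewards of everyone who moves before her. The standard convergence theorems for reinforcement learning in complete-information extensive games (CEGs) exclude such ties. This paper removes the exclusion for the Multi-agent Learning Automata (MLA) algorithm of Huang and Sycara. There are three contributions: 1. If the learning rate at a node decreases suitably with the number of visits to it, the whole strategy profile converges almost surely to an exact subgame perfect equilibrium in *every* finite CEG, with arbitrary ties, chance moves and noisy rewards. 2. We determine which regular rate schedules have this property, and find the exact exponents at which inferior actions disappear. 3. We show that the original constant-rate theorem for MLA is false as stated, and prove a corrected version with explicit bounds.

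**Keywords:** Learning automata, Extensive games, Subgame perfection, Ties.

## 1. INTRODUCTION

A reinforcement learner raises the probability of actions that have paid well. For one agent facing fixed reward distributions, the long-run effect of such rules is well understood. With several agents, the worth of an action depends on what the others have learned so far. What they can learn depends in turn on how often they get to move.

Huang and Sycara [5] studied this problem in CEGs, the games usually said to have perfect information. Their MLA algorithm places a reward-inaction automaton at every decision node. Their main theorem asserts that, in a game without payoff ties, sufficiently small constant learning rates bring long-run average rewards within $\varepsilon$ of the subgame perfect equilibrium (SPE) rewards. For other reinforcement rules, Laslier and Walliser [9] obtained exact convergence in games with a unique SPE. Pak and Xu [12] allowed ties, provided that each tie is shared by all players.

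General ties obstruct the inductive argument behind such results. An indifferent player need not have a pure limit, and her mixture determines what is best for earlier players. One must therefore prove that the mixture itself converges. Convergence of the strategies below her is not enough for this, because small vanishing differences in reward can move her back and forth forever (Section 6.2).

We overcome this by carrying a rate of convergence through the induction. The key estimate says that an action which is optimal *in the limit* is played often enough for the nodes below it to keep pace with their parent. Their errors then have a finite total effect on the parent's mixture.

The paper makes the following contributions: 1. We keep the MLA update and change only its learning rate, for example to $1/(n+1)$ on the $n$th visit to a node. The strategies then converge almost surely to an SPE of any finite CEG, on and off the equilibrium path. The same proof removes the uniqueness assumption for the rule of [9]. 2. We give a necessary and sufficient condition on regular common schedules, together with convergence exponents. 3. We give a counterexample to Theorem 1 of [5], and repair that theorem by separating the constant rates of earlier and later nodes.

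Section 2 describes the games. Section 3 analyzes one automaton in a shifting environment. Section 4 proves the main theorem, and Section 5 treats constant rates. Examples, related work and conclusions follow in Sections 6–8.

## 2. EXTENSIVE GAMES WITH TIES AND CHANCE MOVES

A CEG is a finite acyclic directed graph in which every node can be reached from a root $s_0$. This covers game trees and finite-horizon turn-based stochastic games. A non-leaf node $s$ has a finite action set $A(s)$, and action $a$ leads to the node $\langle s,a\rangle$. The node is either a *decision node*, owned by one player, or a *chance node*, whose actions have fixed positive probabilities. At a leaf, a fresh reward vector with entries in $[0,1]$ is drawn from a distribution depending only on that leaf.

A profile $\pi$ assigns a distribution $\pi(s,\cdot)$ to every decision node. We use the same notation for chance probabilities. The value vector $V^\pi(s)$ is the mean reward vector if $s$ is a leaf, and otherwise

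$$V^\pi(s)=\sum_{a\in A(s)}\pi(s,a)\,V^\pi(\langle s,a\rangle).\tag{1}$$

Player $i$'s expected reward is $R_i(\pi)=V_i^\pi(s_0)$. If $i$ owns $s$, the *gap* of action $a$ is

$$\Delta^\pi(s,a)=\max_{b\in A(s)}V_i^\pi(\langle s,b\rangle)-V_i^\pi(\langle s,a\rangle).$$

Actions with zero gap are *best actions*. By the one-deviation principle, $\pi$ is an SPE if and only if it uses only best actions at every decision node.

The subgame $G_s$ consists of $s$ and the nodes below it, meaning those reachable from it. The *level* of $s$ is the length of the longest path from $s$ to a leaf.

Call a game *determinate* if, at each node $s$, all its SPEs have the same value vector $V^*(s)$. The generic games of [5] are determinate, as are one-player games and two-player constant-sum games. Backward induction can select any best action $a$ at $s$, so in a determinate game every such action satisfies

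$$V^*(\langle s,a\rangle)=V^*(s).\tag{2}$$

Our main theorem does not assume determinacy.

## 3. LEARNING IN A SHIFTING ENVIRONMENT

We use three standard martingale facts (see, e.g., [14]). Variables with index $n$ in (M1) and (M2) are $\mathcal F_{n+1}$-measurable, and all conclusions hold almost surely.

**(M1)** Let $\xi_n$ be square-integrable with $E[\xi_n|\mathcal F_n]=0$, and put $S_n=\sum_{k\le n}E[\xi_k^2|\mathcal F_k]$. Then $\sum_{k\le n}\xi_k$ converges on $\{S_\infty<\infty\}$ and is $o(S_n)$ on $\{S_\infty=\infty\}$.

**(M2)** If $Y_n\ge0$, then $\sum Y_n<\infty$ on $\{\sum E[Y_n|\mathcal F_n]<\infty\}$. If the $Y_n$ are indicators, the two series converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

**(M3)** A nonnegative supermartingale $Z_n$ converges, and $P(\sup_n Z_n\ge z)\le E[Z_1]/z$.

An automaton holds a distribution $p_n$ on a finite action set, starting from a fixed $p_1$ with positive entries. At step $n$ it draws $a_n$ from $p_n$, receives $\beta_n\in[0,1]$, and sets

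$$p_{n+1}(a)=p_n(a)+\alpha_n\beta_n\big(\mathbf 1\{a_n=a\}-p_n(a)\big).\tag{3}$$

Let $\mathcal F_n$ be the history just before the draw. The rate $\alpha_n$ is $\mathcal F_n$-measurable. Write $q_n(a)$ for the expectation of $\beta_n$ given $\mathcal F_n$ and $a_n=a$, and put

$$\Gamma_n=\sum_{k<n}\alpha_k,\qquad P_n(a)=\sum_{k<n}p_k(a),\qquad M_n(a)=\sum_{k<n}\mathbf 1\{a_k=a\}.$$

Since $\beta_n\le1$,

$$p_n(a)\ge p_1(a)\prod_{k<n}(1-\alpha_k).\tag{4}$$

Constants in $O(\cdot)$ may depend on the sample path.

**Lemma 1:** Suppose that $0\le\alpha_n\le\min\{\bar\alpha,\,C/(n+1)\}$ for constants $\bar\alpha<1$ and $C\ge1$. Suppose also that, almost surely, $\Gamma_n\to\infty$, $P_n(a)\to\infty$ and $q_n(a)\to q(a)$ for every $a$. The limits $q(a)$ may be random. Put $\Delta(a)=\max_bq(b)-q(a)$ and $B=\{a:\Delta(a)=0\}$. Then the following hold almost surely.

(a) For $b\notin B$, $\ \log p_n(b)\le-(\Delta(b)+o(1))\Gamma_n$.

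(b) For $a\in B$, $\ \log(n/M_n(a))=o(\Gamma_n)$.

(c) If $q_n(a)-q(a)=O(e^{-\theta\Gamma_n})$ for all $a\in B$ and some possibly random $\theta>0$, then $p_n$ has a limit $p_\infty$ whose support is exactly $B$. For every $\eta\in(0,1/2)$,
$$p_n-p_\infty=O\Big(e^{-\theta\Gamma_n}+n^{-\eta}+\sum_{b\notin B}p_n(b)\Big).$$

(d) If $\limsup n\alpha_n\le1$, then $\log p_n(a)=-(\Delta(a)+o(1))\Gamma_n$ for every $a$.

**Proof:** Put $d_n(a)=q_n(a)-\sum_bp_n(b)q_n(b)$, so that $\liminf d_n(a)\ge-\Delta(a)$. In Steps 1 and 2 we fix $a$ and omit it from the notation. Equation (3) becomes

$$p_{n+1}=p_n(1+\alpha_nd_n)+\alpha_n\xi_n,\qquad E[\xi_n|\mathcal F_n]=0,\quad E[\xi_n^2|\mathcal F_n]\le p_n.\tag{5}$$

*Step 1: a lower bound.* Multiplying (5) by $n+1$ and summing gives

$$np_n=p_1+\sum_{k<n}p_k\big(1+(k+1)\alpha_kd_k\big)+\sum_{k<n}(k+1)\alpha_k\xi_k .$$

The conditional variances in the last sum total at most $C^2P_n$. By (M1), that sum is $o(P_n)$.

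Consider a path on which, for some $\rho\in(0,1)$,

$$\liminf_k\big(1+(k+1)\alpha_kd_k\big)>\rho.\tag{6}$$

Then $np_n\ge\rho P_n$ for large $n$, so $P_{n+1}=P_n+p_n\ge(1+\rho/n)P_n$. Hence $P_n\ge cn^\rho$ eventually, for some $c>0$, and

$$1/p_n=O(n^{1-\rho}).\tag{7}$$

If $a\in B$, then (6) holds for every $\rho<1$, because $(k+1)\alpha_k\le C$. If $\limsup n\alpha_n\le1$, it holds for every $\rho<1-\Delta(a)$.

*Step 2: an expansion of the logarithm.* Let $y_n=p_{n+1}/p_n-1$. By (3),

$$E[y_n|\mathcal F_n]=\alpha_nd_n,\qquad E[y_n^2|\mathcal F_n]\le\alpha_n^2/p_n.$$

On the event (6), the last bound is $O(n^{-1-\rho})$. For $0<\eta<\rho/2$, facts (M1) and (M2) show that $\sum n^\eta(y_n-\alpha_nd_n)$ and $\sum n^{2\eta}y_n^2$ converge on that event. It suffices to use rational $\rho$ and $\eta$, so only countably many null sets arise.

In particular $y_n\to0$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, the series $\sum n^\eta(\log(1+y_n)-\alpha_nd_n)$ converges. By summation by parts, the same series without the factor $n^\eta$ has tails $O(n^{-\eta})$. Thus there is a finite random $\lambda(a)$ with

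$$\log p_n(a)=\sum_{k<n}\alpha_kd_k(a)+\lambda(a)+O(n^{-\eta}).\tag{8}$$

For $a\in B$, this holds for every $\eta<1/2$.

*Step 3: parts (a), (b) and (d).* For any action $b$, the process $p_n(b)\exp(-\sum_{k<n}\alpha_kd_k(b))$ is a nonnegative supermartingale by (5). It is therefore almost surely bounded. Choose $a\in B$. Since $\log p_n(a)\le0$, equation (8) shows that $\sum_{k<n}\alpha_kd_k(a)$ is bounded above. Consequently

$$\log p_n(b)\le\sum_{k<n}\alpha_kd_k(b)+O(1)\le\sum_{k<n}\alpha_k\big(q_k(b)-q_k(a)\big)+O(1).$$

This proves (a). It follows that $d_n(b)\to-\Delta(b)$ for every action $b$.

For $a\in B$, equation (8) now gives $\log p_n(a)=o(\Gamma_n)$. As $\Gamma_n$ is nondecreasing and unbounded, $P_n(a)\ge(n-1)e^{-o(\Gamma_n)}$. By (M2), $M_n(a)/P_n(a)\to1$, which proves (b).

Under the hypothesis of (d), equation (8) applies whenever $\Delta(a)<1$ and gives the claim. If $\Delta(a)=1$, combine (a) with (4), using $\sum\alpha_n^2<\infty$.

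*Step 4: part (c).* For $a,a'\in B$, equation (8) gives

$$\log\frac{p_n(a)}{p_n(a')}=\sum_{k<n}\alpha_k\big(q_k(a)-q_k(a')\big)+\lambda(a)-\lambda(a')+O(n^{-\eta}).$$

Here $q(a)=q(a')$, and

$$\sum_{k\ge n}\alpha_ke^{-\theta\Gamma_k}\le e^\theta\int_{\Gamma_n}^\infty e^{-\theta x}\,dx=O(e^{-\theta\Gamma_n}).$$

Each ratio $p_n(a)/p_n(a')$ therefore has a positive finite limit, with error $O(e^{-\theta\Gamma_n}+n^{-\eta})$. The total probability of $B$ is $1-\sum_{b\notin B}p_n(b)$, which tends to one. Part (c) follows. □

## 4. MLA WITH DECREASING RATES

The game is played in episodes $t=1,2,\dots$, with profile $\pi^t$ in episode $t$. The initial profile gives every action positive probability. Each decision node $s$ has a deterministic schedule $\alpha^s_1,\alpha^s_2,\ldots\in[0,1)$. At the end of the episode containing the $n$th visit to $s$, its owner applies (3) at $s$, using her own reward and the rate $\alpha_n^s$. Unvisited nodes are left unchanged.

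This is the update (9) of [5] with a visit counter added. A player needs no knowledge of anyone else's rewards. Following [5], her long-run average reward is $\lim_T\frac1T\sum_{t\le T}R_i(\pi^t)$.

Write $\Gamma_n^s=\sum_{k<n}\alpha_k^s$. We consider four conditions, each imposed at every decision node $s$.

- **(R1)** $\sum_n\alpha_n^s=\infty$.
- **(R2)** $\sum_n\prod_{k<n}(1-\alpha_k^s)=\infty$.
- **(R3)** $\alpha_n^s=O(1/n)$.
- **(R4)** $\Gamma_n^s=O(\Gamma_n^u)$ for every decision node $u$ below $s$.

All four hold for any common schedule with $\alpha_n\le1/(n+1)$ and divergent sum. They also hold if each player $i$ independently picks $c_i\in(0,1]$ and $k_i\ge1$ and uses $c_i/(n+k_i)$. No tuning to the game is needed.

**Theorem 1:** In every finite CEG, MLA under (R1)–(R4) has the following properties almost surely. Every node is visited infinitely often. The profile $\pi^t$ converges to a possibly random SPE $\pi^\infty$. At every decision node, the support of $\pi^\infty$ is exactly the set of best actions under $\pi^\infty$. In particular, each player $i$ has long-run average reward $R_i(\pi^\infty)$.

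**Proof:** We first show that all nodes are visited infinitely often. The root is visited in every episode. If a decision node is visited infinitely often, then (4) and (R2) give $\sum_np_n(a)=\infty$ for each of its actions. By (M2), each action is then taken infinitely often. The same is true at a chance node. The claim follows by descending from the root.

Write $V^t=V^{\pi^t}$, and let $N_t(s)$ be one plus the number of visits to $s$ before episode $t$. Choose $C\ge1$ with $\alpha_n^u\le C/(n+1)$ for all $u$ and $n$. Define

$$L^s(n)=\min\big(\{\log n\}\cup\{\Gamma_n^u:u\text{ is a decision node of }G_s\}\big).$$

This function is nondecreasing and tends to infinity, and $L^{\langle s,a\rangle}\ge L^s$. For $1\le m\le n$,

$$L^s(n)-L^s(m)\le C\log(n/m),\tag{9}$$

because every function in the minimum has this property. At a decision node, (R3) and (R4) give

$$L^s(n)\le\Gamma_n^s=O(L^s(n)).\tag{10}$$

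We prove by induction on the level of $s$ that, almost surely, $V^t(s)$ has a limit and

$$V^t(s)-V^\infty(s)=O\big(e^{-\theta L^s(N_t(s))}\big)\quad\text{for some random }\theta>0.\tag{11}$$

At a leaf, $V^t(s)$ is constant. Let $s$ be a non-leaf node whose successors satisfy (11), with a common $\theta$. Let $M_n(a)$ count the uses of $a$ in the first $n-1$ visits to $s$.

*The relevant actions are taken often.* Suppose that player $i$ owns $s$. Let $T_n$ be the episode of the $n$th visit, and let $\mathcal F_n$ be the entire history up to that arrival. Updates occur only between episodes, so the automaton at $s$ has

$$q_n(a)=V_i^{T_n}(\langle s,a\rangle)\longrightarrow V_i^\infty(\langle s,a\rangle).$$

Lemma 1 applies. Let $B$ be the set of actions maximizing this limit. Part (b) and (10) give

$$\log(n/M_n(a))=o(L^s(n))\qquad(a\in B).\tag{12}$$

If $s$ is a chance node, put $B=A(s)$. Then (12) follows from the law of large numbers.

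*The corresponding successors keep pace.* Let $a\in B$ and $n=N_t(s)$. We have $N_t(\langle s,a\rangle)\ge M_n(a)$. For large $t$, (9) and (12) give

$$L^{\langle s,a\rangle}\big(N_t(\langle s,a\rangle)\big)\ge L^s(M_n(a))\ge L^s(n)-C\log\frac n{M_n(a)}\ge\tfrac12L^s(n).$$

The induction hypothesis therefore yields

$$V^t(\langle s,a\rangle)-V^\infty(\langle s,a\rangle)=O\big(e^{-\theta L^s(N_t(s))/2}\big)\qquad(a\in B).\tag{13}$$

*The strategy at $s$ converges.* At a decision node, evaluate (13) at $t=T_n$ and use (10). This verifies the hypothesis of Lemma 1(c). Hence $\pi^t(s,\cdot)$ converges to a distribution $\pi^\infty(s,\cdot)$ with support $B$. Since $L^s(n)\le\min\{\Gamma_n^s,\log n\}$, parts (a) and (c) bound the error by $O(e^{-\theta'L^s(N_t(s))})$ for some $\theta'>0$. At a chance node this error is zero.

Set $V^\infty(s)=\sum_{a\in B}\pi^\infty(s,a)V^\infty(\langle s,a\rangle)$. By (1),

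$$\begin{aligned}V^t(s)-V^\infty(s)={}&\sum_{a\in A(s)}\big(\pi^t(s,a)-\pi^\infty(s,a)\big)V^t(\langle s,a\rangle)\\&+\sum_{a\in B}\pi^\infty(s,a)\big(V^t(\langle s,a\rangle)-V^\infty(\langle s,a\rangle)\big).\end{aligned}$$

Both sums have the order required in (11), which completes the induction. No rate was needed from successors outside $B$, which may be visited very rarely.

By continuity, $V^\infty=V^{\pi^\infty}$. At each decision node, $B$ is therefore the set of best actions under $\pi^\infty$. Hence $\pi^\infty$ is an SPE. □

Condition (R4) is needed only for ties that matter to other players.

**Corollary 1:** In a determinate game, (R1)–(R3) imply that, almost surely, $V^t(s)\to V^*(s)$ at every node and the probability of every non-best action tends to zero. In particular, a single learner facing fixed strategies obtains exactly her best-response reward in the long run.

**Proof:** The proof that all nodes are visited infinitely often did not use (R4). Induct on the level, using (1), (2) and Lemma 1(a). For the last assertion, treat the opponents as chance and delete the actions they never use, together with any nodes that become unreachable. This leaves a one-player game. □

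For harmonic schedules the exponents can be computed.

**Corollary 2:** Suppose that (R2) holds and $n\alpha_n^s\to c_s\in(0,1]$ at every decision node. Write $\Delta=\Delta^{\pi^\infty}$. Almost surely:

(i) $\pi^t(s,a)=N_t(s)^{-c_s\Delta(s,a)+o(1)}$ for every decision node $s$ and action $a$.

(ii) If the game is a tree, then $N_t(s)=t^{\kappa(s)+o(1)}$. Here $\kappa(s)$ is the product of $1-c_u\Delta(u,a)$ over the players' moves $(u,a)$ on the path to $s$.

(iii) $|R_i(\pi^t)-R_i(\pi^\infty)|\le t^{-\theta_*+o(1)}$ for every player, where $\theta_*$ is the minimum of $1/2$ and all the positive numbers $c_s\Delta(s,a)$.

**Proof:** We have $\Gamma_n^s\sim c_s\log n$, so Theorem 1 applies and (i) is Lemma 1(d). Summing (i) over visits and using (M2) gives $M_n(a)=n^{1-c_s\Delta(s,a)+o(1)}$. Composing these relations along a path gives (ii).

For (iii), repeat the induction of Theorem 1 with the hypothesis that $V^t(s)-V^\infty(s)=O(N_t(s)^{-\theta})$ for every $\theta<\theta_*$. For $a\in B$ we have $M_n(a)=n^{1-o(1)}$, so the left side of (13) is $O(N_t(s)^{-\theta})$ for every such $\theta$. Lemma 1(a,c) gives the same bound for the strategy at $s$. The final display of that proof closes the induction. □

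Thus depth causes no further loss in the reward exponent. We next show that (R1) and (R2) mark the exact boundary for regular common schedules. The class considered includes every schedule for which $n\alpha_n$ has a limit in $[0,\infty]$.

**Corollary 3:** Let all nodes use one schedule for which either $n\alpha_n$ is bounded or $\liminf n\alpha_n>1$. From uniform initial strategies, the MLA profile converges almost surely to an SPE in every finite CEG if and only if (R1) and (R2) hold.

**Proof:** If $\liminf n\alpha_n>1$, then (R2) fails. So within this class (R2) implies (R3), and sufficiency follows from Theorem 1.

For necessity, let player 1 choose between a leaf with rewards $(1,\frac12)$ and an action $b$ leading to a node of player 2. That node has two leaves, with rewards $(0,1)$ and $(\frac12,0)$. The unique SPE is pure and does not use $b$. If (R1) fails, (4) keeps the probability of $b$ away from zero. If (R2) fails, then with probability

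$$\prod_n\Big(1-\tfrac12\prod_{k<n}(1-\alpha_k)\Big)>0$$

action $b$ is never taken, and player 2's strategy remains uniform. □

The argument also covers the cumulative proportional reinforcement rule of [9]. Under this rule each action has a positive weight and is chosen with probability proportional to it. After each episode, a player adds her reward to the weights of the actions she used.

**Corollary 4:** If all rewards lie in $[r_0,1]$ for some $r_0>0$, the conclusions of Theorem 1 hold for cumulative proportional reinforcement in every finite CEG.

**Proof:** Let $W_n$ be the total weight at a node before its $n$th update. Then $W_1+r_0(n-1)\le W_n\le W_1+n-1$. The update has the form (3), with rate $\alpha_n=1/(W_n+1)$ and modified reward

$$\beta_n'=\beta_n\frac{W_n+1}{W_n+\beta_n}\in[0,1],\qquad\beta_n'-\beta_n=O(1/n).$$

These rates satisfy the bound in Lemma 1. At every node $\Gamma_n$ has order $\log n$, so (R1), (R3) and (R4) hold pathwise. Condition (R2) was used only to obtain $\sum_np_n(a)=\infty$, which holds here because weights never decrease and $W_n=O(n)$. Finally, $q_n(a)$ changes by $O(1/n)$, which preserves the hypothesis of Lemma 1(c). The proof of Theorem 1 applies. □

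## 5. MLA WITH CONSTANT RATES

The proof of Theorem 1 in [5] analyzes a node as though the automata below it had already converged. A parent can, however, abandon a subgame before this happens, and reducing all rates together does not prevent it.

Consider the following *entry game*, with $0<\delta<1$. Player 1 chooses *out*, with rewards $(\frac78,1)$, or *in*. After *in*, player 2 chooses $l$, with rewards $(1,\delta)$, or $r$, with rewards $(0,0)$. There are no ties, and each player's rewards already range from 0 to 1. The unique SPE is $(\textit{in},l)$, which pays player 1 the reward 1.

**Theorem 2:** Start MLA in the entry game from uniform strategies. Suppose that the players' rates in episode $t$ are deterministic numbers in $(0,1)$ with $48\delta\,\alpha_{2,t}\le\alpha_{1,t}\le\bar\alpha$. With probability at least $\max\{1/3,\ 1-1536\bar\alpha\}$, we have $R_1(\pi^t)\le7/8$ for all $t$.

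**Proof:** Let $x_t$ and $y_t$ be the probabilities of *in* and $l$. Since $r$ pays zero, $y_t$ never decreases. Thus $Z_t=x_t+3(y_t-\frac12)$ is nonnegative, and $Z_1=\frac12$. Let $\tau$ be the first $t$ with $Z_t\ge\frac34$. Before $\tau$, both $x_t$ and $y_t$ are below $\frac34$. The conditional mean of $Z_{t+1}-Z_t$ is then

$$\alpha_{1,t}x_t(1-x_t)\big(y_t-\tfrac78\big)+3\delta\alpha_{2,t}x_ty_t(1-y_t)\le-\frac{\alpha_{1,t}x_t}{32}+\frac{\alpha_{1,t}x_t}{64}=-\frac{\alpha_{1,t}x_t}{64}.$$

By (M3), $P(\tau<\infty)\le2/3$. Summing the drift also gives $E\sum_{t<\tau}\alpha_{1,t}x_t\le32$.

The increment of $Z$ has absolute value at most $\frac{17}{16}\alpha_{1,t}$ after *in*, and at most $\alpha_{1,t}x_t$ after *out*. Its conditional second moment is therefore at most $3\bar\alpha\,\alpha_{1,t}x_t$. The martingale part of $Z_{t\wedge\tau}$ thus has variance at most $96\bar\alpha$. It must reach $1/4$ if $\tau<\infty$, so Doob's maximal inequality gives $P(\tau<\infty)\le1536\bar\alpha$.

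On $\{\tau=\infty\}$ we have $R_1(\pi^t)=x_ty_t+\frac78(1-x_t)\le\frac78$ for all $t$. □

Taking $\delta=1/48$ and a common constant rate refutes Theorem 1 of [5]. The failure probability tends to one as the rate tends to zero. In this game every common schedule indexed by the *episode* also fails, which is why Section 4 counts visits.

Constant rates do work in determinate games if earlier nodes learn more slowly. Call the choice of a non-best action a *mistake*. Let $\Delta\in(0,1]$ be a lower bound on the positive SPE gaps. Let $m>0$ be a lower bound, over decision nodes, on the initial total probability of the best actions. Let $D(s)$ be the set of decision nodes strictly below $s$.

**Theorem 3:** In a determinate game, suppose that the nodes use constant rates $\alpha_s\in(0,1)$ satisfying

$$\sum_{u\in D(s)}\frac{\alpha_s}{\alpha_u}\le\frac{m^2\Delta}{16}.\tag{14}$$

With probability at least $1-\sum_s\exp(-m\Delta/(20\alpha_s))$, each decision node $s$ makes at most $4/(m\Delta\alpha_s)$ mistakes in the entire play, and every player's long-run average reward equals her SPE reward.

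**Proof:** Fix a node $s$ with owner $i$. Let $x_t$ be the total probability of its best actions, and let $\tau$ be the first $t$ with $x_t<m/2$. In an episode that visits $s$, let $I_t$ indicate a mistake at $s$, and let $J_t$ indicate a mistake after $s$.

Define a corrected reward $\beta_t^*$. It is player $i$'s actual reward if $J_t=0$. Otherwise it is $V_i^*(u)$, where $u$ is the first node after $s$ at which a mistake occurs. By (2) and backward induction, its conditional mean given action $a$ at $s$ is $V_i^*(\langle s,a\rangle)$.

Put $\mu=m\Delta/4$ and

$$w_t=\beta_t^*(1-I_t-x_t)-\mu I_t.$$

In episodes that miss $s$, put $w_t=I_t=J_t=0$. The correction changes the reward by at most $J_t$, so

$$x_{t+1}-x_t\ge\alpha_s(w_t+\mu I_t-J_t).\tag{15}$$

For $t<\tau$ we have $\mu\le\Delta x_t/2$. Conditional on the history up to an arrival at $s$, it follows that

$$E[w_t]\ge\tfrac12\Delta x_t(1-x_t),\qquad E[w_t^2]\le x_t(1-x_t)^2+\tfrac94x_t^2(1-x_t)\le\tfrac94x_t(1-x_t).$$

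Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the process $\exp(-\frac\Delta5\sum_{k<t\wedge\tau}w_k)$ is a supermartingale. By (M3), outside an event of probability at most $\exp(-m\Delta/(20\alpha_s))$,

$$\alpha_s\sum_{k<t\wedge\tau}w_k>-m/4\quad\text{for all }t.\tag{16}$$

Assume that (16) holds at every decision node, and induct on the level. The mistake bounds below $s$, together with (14), give $\alpha_s\sum_tJ_t\le m/4$. Summing (15) shows that, for all finite $t\le\tau$,

$$x_t>m/2+\alpha_s\mu\sum_{k<t}I_k.$$

Hence $\tau=\infty$. Since $x_t\le1$, we obtain $\sum_tI_t\le1/(\alpha_s\mu)$, which is the stated bound.

On this event there are finitely many mistakes. By (M2), the conditional probability of a mistake in episode $t$ then tends to zero almost surely. Correcting rewards from the root onward shows that this probability bounds $|R_j(\pi^t)-V_j^*(s_0)|$ for each player $j$. □

If there are $K$ decision nodes, (14) holds when nodes of level $k$ use $\alpha\,(m^2\Delta/(16K))^k$ with $0<\alpha<1$. The failure probability is then exponentially small in $1/\alpha$. The linear dependence on $\Delta$ in (14) cannot be improved. For $\delta\le1/8$ the entry game has $\Delta=\delta$, and Theorem 2 applies once the ratio of the two rates reaches $48\Delta$.

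## 6. EXAMPLES

All examples start from uniform strategies.

### 6.1 A Random Mixed Limit

Change the entry game so that player 2 receives 1 after both $l$ and $r$, and use $\alpha_n=1/(n+2)$ at both nodes. Observed at her own visits, player 2's automaton is a Pólya urn starting with one ball of each color. Her probability of $l$ therefore converges to a uniform random variable $Y$ on $[0,1]$.

By Theorem 1, player 1's limit strategy is *in* if $Y>7/8$ and *out* if $Y<7/8$. Her long-run reward is $\max\{Y,7/8\}$. The limit in Theorem 1 thus need be neither pure nor deterministic.

### 6.2 Condition (R4) Cannot Be Dropped

Player 1 uses the schedule $1/(n+1)$ and chooses between nodes $u$ and $v$, owned by two other players. At each of these nodes, action $l$ pays the owner 1 and player 1 nothing. Action $r$ pays the owner nothing and player 1 the reward 1.

We build the schedules at $u$ and $v$ in stages $j=1,2,\dots$. Suppose they are fixed up to index $n_0$. Provisionally continue with rate zero at $u$ and rate $1/(n+1)$ at $v$. Player 1's value at $u$ then has a positive limit, while her value at $v$ tends to zero. By Lemma 1(a), her probability of choosing $u$ tends to one.

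Choose $n_1$ so that $\sum_{n_0<n\le n_1}1/(n+1)\ge1$ and so that, with probability at least $1-2^{-j}$, she puts more than $2/3$ on $u$ in episode $n_1$. This event does not depend on rates with index above $n_1$. Fix the schedules up to $n_1$, exchange the roles of $u$ and $v$, and repeat.

The resulting schedules satisfy (R1)–(R3). By the Borel–Cantelli lemma, player 1's strategy almost surely oscillates forever, although both strategies below her converge.

### 6.3 Condition (R3) Cannot Be Dropped

Let $\alpha_n=1/2$ when $n$ is a power of 4, and $\alpha_n=0$ otherwise. Conditions (R1) and (R2) hold, because the product in (R2) has order $n^{-1/2}$. Take a single decision between rewards $1/2$ and $1$. With probability $\prod_{j\ge0}(1-\frac12(\frac34)^j)>0$, the inferior action is drawn at every step with a nonzero rate. The automaton then converges to that action.

## 7. RELATED WORK

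The closest results, besides [5], concern other reinforcement rules in perfect-information games. Jehiel and Samet [6] showed that averaged valuations with a fixed exploration rate eventually play close to the SPE when it is unique. Laslier and Walliser [9] proved almost sure convergence of cumulative proportional reinforcement to a unique SPE. Their rule already has steps that shrink with the visits to each node, which is the feature we give to MLA. Pak and Xu [12] treated a broad class of valuation rules, in games where one player's indifference between two outcomes implies everyone's. They proved that the probability and the frequency of SPE play tend to one.

All the games in these results are determinate. To our knowledge, convergence of the entire profile under arbitrary ties had not been proved for MLA or for cumulative proportional reinforcement.

For one two-armed automaton with stationary rewards, Lamberton, Pagès and Tarrès [8] gave conditions for success and failure, including interior limits when the arms are tied. The product argument in Corollary 3 is theirs. They also consider a sparse schedule like that of Section 6.3, and use the logarithmic method from urn theory that appears in Step 2 of Lemma 1. Lamberton and Pagès [7] found convergence rates for that model, and Tarrès and Vandekerkhove [13] treated ergodic reward sequences. Beggs [1] analyzed proportional reinforcement in changing environments. Lemma 1 supplies what the induction over a game needs in addition: it allows rewards that are tied only in a random limit, and it controls both visit counts and errors.

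Börgers and Sarin [2] linked small-step reward-inaction learning to the replicator dynamic. That dynamic is known not to select the SPE in general [3, 4], and Theorem 2 is an infinite-horizon stochastic instance of this phenomenon. The exponential supermartingale in Theorem 3 follows Norman's method for bounding absorption probabilities [11]. Leslie and Collins [10] used separated learning speeds to obtain convergence in normal-form games.

## 8. CONCLUSIONS

Once its rate decreases suitably with the visits to each node, MLA learns an exact SPE of every finite game with complete information. Two facts drive the result. Every action continues to be tried, and actions that are best in the limit are tried often enough for convergence rates to pass from a node to its parent.

Several questions remain open. We have not described the distribution of the selected equilibrium in general. The bounds of Corollary 2 are asymptotic, and Corollary 3 does not classify every irregular schedule. Our constant-rate guarantee covers only determinate games.
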